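# When is a linked formulation sharp without the midpoint inequality?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cardinality-indexed formulation has one copy of each knapsack resource for every level, the number of items served, and links the levels of different resources. Anjum proved that, under a midpoint inequality on the level capacities, it is sharp if and only if the levels in use are exact and the links pass a convex-order test. He asked for an item-free characterization without that inequality, and for an analogue for load levels. We give both. For all admissible level capacities, the convex order is replaced by explicit orders, one per lattice path, which see the items only through one number per level. The convex order itself remains correct whenever each block has a unique lightest item. If each block has at most four nonzero levels, one order per block suffices, and sharpness of links given as the convex hull of a list of points is decidable in polynomial time. With five levels this problem is coNP-complete, and no single cone order characterizes sharpness. For load levels we give a characterization by item orderings. It reduces to exactness of the levels in use and the convex-order test when, for instance, no resource can hold all its items.

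*Keywords:* Extended formulation, Disjunctive programming, Sharp formulation, Convex order, Hypersimplex, Cardinality-indexed formulation

## 1. Introduction

Extended formulations for assignment and network design often index a capacitated resource by its level, the number of items it serves, and impose constraints between the levels of different resources. Such a formulation is *sharp* [3] if its relaxation projects onto the integer hull in the original variables. This paper studies one question: *which links give a sharp formulation when the level capacities are only required to model the resource correctly?*

Anjum [1, Thm. 2] answered it under a midpoint inequality (M) on the level capacities. Under (M), the formulation is sharp if and only if every level that the links allow is exact and every fractional solution of the links is a spread, in the convex order, of a mixture of integer solutions. Tightened capacities can violate (M). The only characterization that [1] offers in that case compares optimal values for all item costs. An item-free characterization without (M) and an analogue for load levels are two of the open questions in [1, Sec. 6].

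**Main result: sharpness via staircase orders.** Call an item *heavy* if its weight is not the smallest in its block, and let $\kappa_\ell$ be the largest mass that the relaxation of level $\ell$ can put on heavy items. The convex order is generated by the hinges $(\ell-s)_+$. We replace them by

$$g_{st}(\ell)=\big(\ell-s-\min\{t,\kappa_\ell\}\big)_+ ,$$

where $(s,t)$ runs along a monotone lattice path, or *staircase*. For all admissible level capacities, the formulation is sharp if and only if the allowed levels are exact and the links pass the spread test for every choice of staircases (Theorem 1). The test involves only the level variables and the numbers $\kappa_\ell$, however many distinct weights there are. One staircase gives the convex order, and we determine the exact levels at which the others are redundant.

**Checkable blocks, complexity and load levels.** Condition (M) can be dropped from the criterion of [1] for every block with a unique lightest item (Corollary 1). For blocks with at most four nonzero levels, the staircases merge into one order. This gives a polynomial-time test when the links are given by a list of points. For a fixed block with five nonzero levels, the same problem is coNP-complete, and no convex cone can take over the role of the convex order (Theorem 2). Theorem 3 characterizes sharpness for load levels.

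**Relation to earlier work.** *Linked blocks.* The model, the induced level costs, the separation argument and the use of the convex order [4] are those of [1], which builds on disjunctive programming [5]. Lemma 1 restates these tools with proofs. The necessity of exact levels goes back to Anjum, Desai and Murthy [2], whose results we know as quoted in [1].

*Splits and greedy algorithms.* The list of exact levels in Lemma 2 is essentially the classification of splits of the hypersimplex by Herrmann and Joswig [6, Sec. 5], and it may overlap with [2]. We include a short proof and do not claim the list. The greedy formulas we use are classical [7, 8]. The new step is the reduction of all relevant objectives to a model with two classes of items, including at the levels that are not exact.

*Hardness.* Polytope containment is coNP-complete for several representations [9, 10], and nonconvex relations tend to make linear feasibility NP-hard [11]. Our reduction uses the second principle. Here the links and their integer hull are both given by lists of points, so the hardness comes from the blocks.

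## 2. Setting

We use the model of [1]. Each block $r$ in a finite set $R'$ has items $K_r$, positive integer weights $d_{rk}$ and a capacity $u_r$. An item set is *feasible* if its weight is at most $u_r$. The levels are $0,1,\dots,L_r$, where $L_r\ge1$ and some $L_r$-set is feasible. Level 0 means closed and has $P^r_0=\{0\}$. For $\ell\ge1$,

$$P^r_\ell=\{\chi\in[0,1]^{K_r}: |\chi|=\ell,\ d_r(\chi)\le\bar u_{r\ell}\}.$$

Here $\chi(S)=\sum_{k\in S}\chi_k$, $|\chi|=\chi(K_r)$ and $d_r(\chi)=\sum_k d_{rk}\chi_k$. As in [1], the level capacities $\bar u_{r\ell}$ are always *admissible*: the integer points of $P^r_\ell$ are precisely the feasible $\ell$-sets. The *tightened* capacity is the largest weight of such a set. A level is *exact* ("locally exact" in [1]) if $P^r_\ell$ is integral.

Let $\Delta_r$ be the simplex of distributions $y_r=(y_{r,\ell})_\ell$ on the levels of $r$. A *coupling* is a polytope $\mathcal P\subseteq\prod_r\Delta_r$. Its 0/1 points are the *profiles*, and $Y$ is their convex hull, assumed nonempty. A level *occurs* if some profile uses it. Put

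$$\mathcal R=\{(x,y): x_{r\cdot\ell}\in y_{r,\ell}P^r_\ell\ \ \forall r,\ell,\ \ y\in\mathcal P\},$$

and let $\mathcal I$ be the convex hull of the 0/1 points of $\mathcal R$. The formulation is *sharp* if $\mathcal R$ and $\mathcal I$ have the same image in the aggregated variables $x_r=\sum_\ell x_{r\cdot\ell}$ and $\eta_r=1-y_{r,0}$.

Let $\mathbf o=(0,1,\dots,1)$ and $\mathbf w=(0,1,2,\dots,L_r)$. For a finite set $G$ of vectors that vanish at level 0, put

$$\mathcal K(G)=\operatorname{span}\{\mathbf o,\mathbf w\}+\operatorname{cone}G .$$

For $p,q\in\Delta_r$, call $p$ a *$G$-spread* of $q$ if $h\cdot p\ge h\cdot q$ for all $h\in\mathcal K(G)$. This means that $p_0=q_0$, the means agree, and $g\cdot p\ge g\cdot q$ for $g\in G$.

The hinges $(\ell-s)_+$, $0\le s\le L_r$, give the cone $\mathcal K_r$ of vectors that vanish at 0 and are convex on $\{1,\dots,L_r\}$. For these hinges we say simply *spread*. We keep the labels of [1] for two conditions:

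- **(i′)** every $y\in\mathcal P$ admits $y'\in Y$ such that each $y_r$ is a spread of $y'_r$;
- **(ii)** every occurring level is exact.

With $D_{r\ell}=\max\{d_r(\chi):\chi\in P^r_\ell\}$, the midpoint inequality is

$$D_{r,\ell-1}+D_{r,\ell+1}\le2\bar u_{r\ell}\qquad(2\le\ell\le L_r-1).\tag{M}$$

Theorem 2(c) of [1] states that, under (M), sharpness is equivalent to (i′) and (ii).

An objective $\sum_r(c_r\cdot x_r+f_r\eta_r)$ *induces* the level costs $\varphi_r(0)=0$ and $\varphi_r(\ell)=f_r+\min\{c_r\cdot\chi:\chi\in P^r_\ell\}$ for $\ell\ge1$. Let $\Phi_r$ be the set of all induced vectors. A level-cost vector $h=(h_r)_r$ has a *gap* if $\min_{\mathcal P}h\cdot y<\min_Yh\cdot y$.

**Lemma 1** (after [1, 2])**.**

*(a) The formulation is sharp if and only if (ii) holds and no $\varphi\in\prod_r\Phi_r$ has a gap.*

*(b) Let $Y'\subseteq\mathcal P$ be a nonempty polytope and $\mathcal N=\prod_r\mathcal K(G_r)$. Then $\min_{\mathcal P}h\cdot y=\min_{Y'}h\cdot y$ for all $h\in\mathcal N$ if and only if every $y\in\mathcal P$ admits $y'\in Y'$ such that each $y_r$ is a $G_r$-spread of $y'_r$.*

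*Proof.* (a) Minimizing first over $x$ shows that an objective has value $\min_{\mathcal P}\varphi\cdot y$ over $\mathcal R$. Under (ii), its value over $\mathcal I$ is $\min_Y\varphi\cdot y$. It remains to show that sharpness implies (ii).

A fractional vertex $v$ of $P^r_\ell$ lies on an edge of the hypersimplex $\{\chi\in[0,1]^{K_r}:|\chi|=\ell\}$ whose ends are strictly on opposite sides of the capacity hyperplane. So $v=\mathbf 1_A+\theta e_i+(1-\theta)e_k$, with $0<\theta<1$ and $A\cup\{i\}$ infeasible. Any representation of $v$ as a convex combination of 0/1 vectors uses a superset of $A\cup\{i\}$. Hence no point of $\mathcal I$ has $x_r=v$. If $\ell$ occurs, some point of $\mathcal R$ does.

(b) The spread condition says $\mathcal P\subseteq Y'+\mathcal N^*$, where $\mathcal N^*$ is the dual cone. This gives equality of the minima. If $y\in\mathcal P$ lies outside the polyhedron $Y'+\mathcal N^*$, take a strictly separating vector $h$. It is bounded below on $\mathcal N^*$, so $h\in\mathcal N^{**}=\mathcal N$, and $h\cdot y<\min_{y'\in Y'}h\cdot y'$. □

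## 3. Exact levels: reduction to light and heavy items

Fix a block and drop the index $r$. An item is *light* if it has the minimum weight $d_{\min}$, and *heavy* otherwise. Let $H$ be the set of heavy items, let $n_0$ and $n_1$ count the light and heavy items, and let $n=n_0+n_1$. Define

$$\kappa_\ell=\max\{\chi(H):\chi\in P_\ell\},\qquad Q_\ell=\{\chi\in[0,1]^K:|\chi|=\ell,\ \chi(H)\le\kappa_\ell\}.$$

The number $\kappa_\ell$ is the value of a linear program and may be fractional. Clearly $P_\ell\subseteq Q_\ell$ and

$$\ell-n_0\le\kappa_\ell\le\min\{\ell,n_1\}.\tag{1}$$

**Lemma 2.** *A level $\ell\ge1$ is exact if and only if one of the following holds:*

- *(F) every $\ell$-set is feasible;*
- *(T) $\bar u_\ell$ is the total weight of the $\ell$ lightest items;*
- *(S) the weights take two values and $\kappa_\ell$ is an integer.*

*If $\ell<L$ is exact, then $P_\ell=Q_\ell$. If $\ell<L$ satisfies (T), then $\kappa_\ell=0$.*

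*Proof.* Under (F) or (T), $P_\ell$ is the hypersimplex or one of its faces. If the weights take two values, then $d(\chi)$ is an increasing affine function of $\chi(H)$ on the hypersimplex, so $P_\ell=Q_\ell$. Along an edge, $\chi(H)$ changes by at most one, so an integer $\kappa_\ell$ creates no new vertex.

Conversely, let $\ell$ be exact and satisfy neither (F) nor (T). Then there are $\ell$-sets of weight above $\bar u_\ell$ and $\ell$-sets of weight below it. By exactness, no edge of the hypersimplex joins the two kinds. Its graph is connected, so some $\ell$-set $S$ has weight $\bar u_\ell$. Let $\alpha\le\alpha'$ be the least and greatest weights in $S$, and $\beta\le\beta'$ those outside $S$. Since $S$ is neither a lightest nor a heaviest $\ell$-set, $\beta<\alpha'$ and $\alpha<\beta'$.

No item of $S$ has weight strictly between $\beta$ and $\beta'$. Otherwise, exchanging it for the lightest and for the heaviest outside item would give the ends of a forbidden edge. In the same way, no item outside $S$ has weight strictly between $\alpha$ and $\alpha'$. The first fact gives $\alpha\le\beta$ and $\alpha'\ge\beta'$, and the second gives the reverse inequalities. So the weights take exactly two values. Exactness makes $\kappa_\ell$ an integer, which proves (S).

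In cases (F) and (S) we have $P_\ell=Q_\ell$. Suppose that (T) holds and $\ell<L$. The $\ell+1$ lightest items form a feasible set, so each of its $\ell$-subsets has weight exactly $\bar u_\ell$. These items are therefore all light, and $\bar u_\ell=\ell d_{\min}$. Thus $P_\ell$ is the face $\chi(H)=0$, which is $Q_\ell$. □

Levels that are not exact cannot be ignored, because fractional points of $\mathcal P$ may use them. At such levels $P_\ell$ can be smaller than $Q_\ell$. The next lemma shows that suitably ordered costs do not see the difference.

For integers $s,t\ge0$ define the *hinge*

$$g_{st}(\ell)=\big(\ell-s-\min\{t,\kappa_\ell\}\big)_+=\max\{0,\ \ell-s-t,\ \ell-s-\kappa_\ell\}.\tag{2}$$

**Lemma 3.** *Number the items so that $c_1\le\dots\le c_n$. Let $s_m$ and $t_m$ count the light and heavy items among the first $m$. Then*

$$\min_{\chi\in Q_\ell}c\cdot\chi=c_1\ell+\sum_{m=1}^{n-1}(c_{m+1}-c_m)\,g_{s_mt_m}(\ell).\tag{3}$$

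*If the heavy items appear in order of nondecreasing weight, the minimum is attained in $P_\ell$.*

*Proof.* For $|\chi|=\ell$, summation by parts gives

$$c\cdot\chi=c_1\ell+\sum_{m=1}^{n-1}(c_{m+1}-c_m)\big(\ell-\chi(\{1,\dots,m\})\big).$$

On $Q_\ell$ we have $\chi(\{1,\dots,m\})\le\rho_m:=\min\{\ell,\ s_m+\min\{t_m,\kappa_\ell\}\}$. Since $\ell-\rho_m=g_{s_mt_m}(\ell)$, the right-hand side of (3) is a lower bound.

Put $\chi^*_m=\rho_m-\rho_{m-1}\in[0,1]$, with $\rho_0=0$. By (1), $|\chi^*|=\rho_n=\ell$. For a heavy item $m$,

$$\chi^*_m\le\min\{t_m,\kappa_\ell\}-\min\{t_m-1,\kappa_\ell\},$$

and summing gives $\chi^*(H)\le\kappa_\ell$. So $\chi^*$ lies in $Q_\ell$ and attains the bound.

If a heavy item has $\chi^*_m<1$, then $\rho_m=\ell$ or $t_m>\kappa_\ell$. In both cases all later heavy entries vanish. The heavy entries of $\chi^*$ thus consist of ones, then at most one fractional value, then zeros.

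Now assume that the heavy items are ordered by weight. Then $\chi^*$ minimizes $\sum_{k\in H}(d_k-d_{\min})\chi_k$ among all $\chi\in[0,1]^K$ with $\chi(H)\ge\chi^*(H)$. Comparing with a point $\chi\in P_\ell$ that has $\chi(H)=\kappa_\ell$ gives

$$d(\chi^*)=\ell d_{\min}+\sum_{k\in H}(d_k-d_{\min})\chi^*_k\le d(\chi)\le\bar u_\ell.\qquad\square$$

A *staircase* is a lattice path from $(0,0)$ to $(L,L)$ with steps $(1,0)$ and $(0,1)$. We identify a staircase $C$ with the set of hinges at its points, so $\mathcal K(C)$ and $C$-spreads are defined. Put

$$\Psi=\bigcup_{C\text{ staircase}}\mathcal K(C).$$

This set depends only on $\kappa=(\kappa_0,\dots,\kappa_L)$. It contains $-\kappa=g_{0L}-\mathbf w$.

**Lemma 4.**

*(a) $\mathcal K\subseteq\Psi\subseteq\Phi$.*

*(b) If $\ell\ge1$ is exact, every staircase has a point with $s+\min\{t,\kappa_\ell\}=\ell-1$. Its hinge vanishes below $\ell$ and equals 1 at $\ell$.*

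*(c) Every $\varphi\in\Phi$ has a minorant $\psi\in\Psi$ that agrees with $\varphi$ at all exact levels.*

*Proof.* (a) The staircase through $(L,0)$ gives the cone $\mathcal K$.

By (1) and (2), $g_{st}$ vanishes for $s\ge L$, does not depend on $t$ for $t\ge\min\{L,n_1\}$, and depends only on $s+t$ for $s\ge n_0$. Hence both maps

$$(s,t)\mapsto(\min\{s,L\},\min\{t,L\}),\qquad (s,t)\mapsto\big(\min\{s,n_0\},\ \min\{n_1,\ t+(s-n_0)_+\}\big)$$

preserve the hinge. They also preserve the componentwise order, and every chain in a grid extends to a monotone path between its extreme corners. So $\Psi$ is also the union of the cones of the monotone paths from $(0,0)$ to $(n_0,n_1)$.

Such a path is the sequence $(s_m,t_m)$ of a numbering in which the heavy items have nondecreasing weight. Its end hinges are $\mathbf w$ and 0. In (3) we may choose $c_1$ freely and the differences $c_{m+1}-c_m\ge0$ freely, and the fixed cost adds any multiple of $\mathbf o$. By Lemma 3, every vector in the cone of the path is induced.

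(b) Exactness makes $\kappa_\ell$ an integer that is attained by a feasible $\ell$-set. Subsets of this set are feasible, so $\kappa_a\ge\min\{a,\kappa_\ell\}$ for $a<\ell$. Along a staircase, $s+\min\{t,\kappa_\ell\}$ grows from 0 to at least $L$ in steps of 0 or 1, so it takes the value $\ell-1$. At that point $g_{st}(\ell)=1$. For $a<\ell$,

$$s+\min\{t,\kappa_a\}\ge\min\{a,\ s+\min\{t,\kappa_\ell\}\}=a,$$

so $g_{st}(a)=0$.

(c) Let $(c,f)$ induce $\varphi$. Put $\psi(0)=0$ and $\psi(\ell)=f+\min_{Q_\ell}c\cdot\chi$ for $\ell\ge1$. By (3) and the proof of (a), $\psi\in\mathcal K(C)$ for some staircase $C$. Since $P_\ell\subseteq Q_\ell$, we have $\psi\le\varphi$. By Lemma 2, equality holds at the exact levels below $L$. If $L$ is exact, (b) gives $e_L\in\mathcal K(C)$, so we may raise $\psi(L)$ to $\varphi(L)$ within $\mathcal K(C)$. □

## 4. Sharpness: arbitrary admissible capacities

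Let $G^{\rm all}_r$ be the set of all hinges $g_{st}$, $0\le s,t\le L_r$, of block $r$, and let $\overline\Psi_r=\mathcal K(G^{\rm all}_r)$. Then $\mathcal K_r\subseteq\Psi_r\subseteq\overline\Psi_r$. Consider two conditions:

- **(i″)** for every choice of one staircase $C_r$ per block, every $y\in\mathcal P$ admits $y'\in Y$ such that each $y_r$ is a $C_r$-spread of $y'_r$;
- **(i‴)** every $y\in\mathcal P$ admits $y'\in Y$ such that each $y_r$ is a $G^{\rm all}_r$-spread of $y'_r$.

Thus (i‴) implies (i″), which implies (i′). In (i″), the point $y'$ may depend on the staircases.

For levels $1\le a<\ell<b\le L$ with $\ell=\lambda a+(1-\lambda)b$, write

$$\delta_{a\ell b}(h)=\lambda h_a+(1-\lambda)h_b-h_\ell .$$

Call $\ell$ *regular* if $\delta_{a\ell b}(\kappa)\le0$ for all such $a$ and $b$. For $\ell\ge1$, this says that $\kappa$ meets its concave envelope on $\{1,\dots,L\}$ at $\ell$. Levels $0$, $1$ and $L$ are regular.

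**Lemma 5.**

*(a) If $\delta_{a\ell b}(\kappa)\le0$, then $\delta_{a\ell b}\ge0$ on $\overline\Psi$. Every $h\in\overline\Psi$ has a minorant in $\mathcal K$ that agrees with $h$ at all regular levels.*

*(b) If $L\le4$, every $h\in\overline\Psi$ has a minorant in $\Psi$ that agrees with $h$ at all exact levels.*

*Proof.* (a) The last expression in (2) is jointly convex in $(\ell,\kappa_\ell)$ and nonincreasing in $\kappa_\ell$. So $\delta_{a\ell b}(\kappa)\le0$ implies $\delta_{a\ell b}(g_{st})\ge0$. Also $\delta_{a\ell b}$ vanishes on $\mathbf o$ and $\mathbf w$. This proves the first statement. For the second, take the lower convex envelope of $h$ on $\{1,\dots,L\}$. Its value at $\ell$ is the least of $h_\ell$ and the numbers $\lambda h_a+(1-\lambda)h_b$.

(b) Let
$$\Omega=\Psi+\operatorname{cone}\{e_\ell: 3\le\ell\le L,\ \ell\text{ not exact}\}.$$
It suffices to prove that $\Omega$ is convex, since then $\overline\Psi\subseteq\Omega$. The set $\Omega$ is closed under nonnegative scaling and under adding $\operatorname{span}\{\mathbf o,\mathbf w\}$, so we work modulo this span. For $L\le3$ the quotient has dimension at most one, and $\Omega$ is convex.

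For $L=4$ the quotient is a plane. The set $\Omega$ is closed under adding nonnegative multiples of $e_4$: by definition if level 4 is not exact, and by Lemma 4(b) if it is. We choose coordinates according to three cases.

1. *Level 3 is not exact.* Use $(\delta_{123},\delta_{124})$. The vectors $e_3$ and $e_4$ point along the positive axes, so either coordinate can be increased within $\Omega$.
2. *Level 3 is exact and $\kappa_4\ge\kappa_3$.* Use $(\delta_{123},\delta_{234})$. By Lemma 4(b), every staircase has a hinge $e_3+\theta e_4$ with $\theta\le2$. So $\Omega$ is closed under adding nonnegative multiples of $e_3+2e_4$. This vector and $e_4$ point along the positive axes, so again either coordinate can be increased.
3. *Level 3 is exact and $\kappa_4<\kappa_3$.* Use $(\delta_{123},\delta_{134})$. Here $\kappa_3$ is a positive integer, so $\kappa_3\ge\kappa_1$ and $\delta_{134}(\kappa)\le0$. By (a), the second coordinate is nonnegative on $\Omega$. Adding $e_4$ increases it and leaves the first unchanged.

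In cases 1 and 2, if both coordinates of $-\kappa\in\Omega$ are negative, then $\Omega$ is the whole plane. Otherwise one coordinate is nonnegative on $\Omega$, by (a).

In every remaining situation, therefore, one coordinate is nonnegative on $\Omega$ and can be increased freely. With each of its points, $\Omega$ then contains the sector between that point and the positive axis of this coordinate. So $\Omega$ is a sector within a half-plane, and it is convex. □

**Theorem 1.** *Let the blocks have cardinality levels with arbitrary admissible level capacities, and let $\mathcal P$ be a coupling.*

*(a) The formulation is sharp if and only if (i″) and (ii) hold.*

*(b) If every occurring level is regular, the formulation is sharp if and only if (i′) and (ii) hold. If a block has an exact level $\ell$ that is not regular, then some coupling of that block alone, in which only $\ell$ occurs, satisfies (i′) and (ii) and is not sharp.*

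*(c) Suppose that every block has $L_r\le4$ or has only regular occurring levels. Then the formulation is sharp if and only if (i‴) and (ii) hold.*

*Proof.* By Lemma 1(a), we may assume (ii) in all three equivalences. We use one observation. If $h\le h'$, with equality at all occurring levels, then

$$\min_{\mathcal P}h\cdot y\le\min_{\mathcal P}h'\cdot y,\qquad \min_Yh\cdot y=\min_Yh'\cdot y .$$

So $h$ has a gap whenever $h'$ has one.

(a) By the observation and Lemma 4(a),(c), the set $\prod_r\Phi_r$ contains a vector with a gap if and only if $\prod_r\Psi_r$ does. The latter set is the union of the cones $\prod_r\mathcal K(C_r)$ over all choices of staircases. Apply Lemma 1(b), with $Y'=Y$, to each cone.

(b) By the observation and Lemma 5(a), the set $\prod_r\Psi_r$ contains a vector with a gap if and only if $\prod_r\mathcal K_r$ does. Lemma 1(b) gives (i′).

For the second statement, choose $a<\ell<b$ with $\delta_{a\ell b}(\kappa)>0$. Extending the example in [1, Thm. 2(c)], take
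$$\mathcal P=\operatorname{conv}\{e_\ell,\ \lambda e_a+(1-\lambda)e_b\}.$$
Then $Y=\{e_\ell\}$, so (ii) holds, and (i′) holds by Jensen's inequality. The vector $-\kappa\in\Phi$ has a gap.

(c) In each block, part (a) or part (b) of Lemma 5 gives every vector of $\overline\Psi_r$ a minorant in $\Psi_r$ that agrees with it at the occurring levels. So $\prod_r\Psi_r$ contains a vector with a gap if and only if $\prod_r\overline\Psi_r$ does. Lemma 1(b) gives (i‴). □

Once (ii) holds, sharpness therefore depends only on $\mathcal P$ and the numbers $\kappa_{r\ell}$. Some information about the blocks is unavoidable: Example 1 and Remark 1 of [1] have the same coupling and only exact levels, and just the first is sharp.

**Example 1.** The block of [1, Remark 1] has weights $(3,1,1,1)$, capacity 3 and tightened capacities $(3,2,3)$. All its levels are exact. On levels $1,2,3$ we have $\kappa=(1,0,0)$, $g_{01}=(0,2,3)$ and $g_{20}=(0,0,1)$. Since $g_{01}+g_{20}=2(\mathbf w-\mathbf o)$, both hinge inequalities in (i‴) are equations, and they force $y_r=y'_r$. By Theorem 1(c), a coupling of such blocks is sharp if and only if $\mathcal P=Y$. The gap found in [1] for one coupling thus appears for every nonintegral coupling.

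## 5. Consequences: checkable blocks, complexity and load levels

### 5.1. Blocks that need only the convex order

**Corollary 1.** *For admissible level capacities, sharpness is equivalent to (i′) and (ii) if each block has at least one of the following properties:*

1. *it satisfies (M);*
2. *it has a unique lightest item;*
3. *it has at least three distinct weights, and some feasible $L_r$-set contains a heavy item.*

*Proof.* Condition (ii) is necessary for sharpness. By Theorem 1(b), it therefore suffices to show that every exact level $1\le\ell<L$ is regular.

Under (M), the midpoint of any two points of $P_{\ell-1}$ and $P_{\ell+1}$ lies in $P_\ell$ for $2\le\ell<L$. So $\kappa$ is concave on $\{1,\dots,L\}$.

In the second case, a feasible $(\ell+1)$-set contains $\ell$ heavy items, so $\kappa_\ell=\ell$. In the third case $\kappa_\ell\ge1$, so Lemma 2 leaves only type (F). In both cases $\kappa_\ell=\min\{\ell,n_1\}$. By (1), this function is a concave majorant of $\kappa$, so $\ell$ is regular. □

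The first case is the criterion of [1]. The second covers all blocks with distinct weights.

**Example 2.** Take weights $(3,5,5,5,9,9)$ and capacity 18. The tightened capacities $(9,18,17,18)$ violate (M) at level 3. The lightest item is unique, so the convex-order criterion is still correct for every coupling of such blocks. Hence (M) is not necessary for that criterion to be correct. This is consistent with the converse in [1, Thm. 2(c)], which requires the violating level to be exact.

### 5.2. Four levels against five

Let $B$ be the block with weights $(1,1,1,1,1,3)$, capacity 5 and tightened capacities $(3,4,5,4,5)$. Levels 1 to 3 satisfy (F) and levels 4 and 5 satisfy (T), so all levels are exact. On levels $1,\dots,5$ we have $\kappa=(1,1,1,0,0)$.

Call a coupling *listed* if it is given as the convex hull of a list of rational points. Its profiles are then the 0/1 points of the list.

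**Theorem 2.**

*(a) For listed couplings with rational admissible level capacities that satisfy the hypothesis of Theorem 1(c), sharpness is decidable in polynomial time. This includes the case that $L_r\le4$ for all $r$.*

*(b) For listed couplings of copies of $B$, deciding sharpness is coNP-complete.*

*(c) There is no convex cone $\mathcal D\subseteq\mathbb R^6$, $0\in\mathcal D$, such that a coupling of copies of $B$ is sharp if and only if $\mathcal P\subseteq Y+\prod_r\mathcal D$.*

*Proof.* (a) Compute the numbers $\kappa_{r\ell}$ by linear programming, and check (ii) by Lemma 2. The points $y$ that satisfy the requirement of (i‴) form a convex set, so it suffices to check the listed points. Each check is a linear program with at most $(L_r+1)^2$ hinge inequalities per block.

(b) By Theorem 1(a), failure of sharpness is certified by a choice of staircases and a listed point whose spread system is infeasible. So the problem is in coNP. For hardness we reduce from 3-SAT.

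*A choice inside one block.* Define two vectors on levels $0,\dots,5$:

$$\xi^+=(0,1,-3,3,-1,0),\qquad \xi^-=(0,0,-1,0,3,-2).$$

Both are orthogonal to $\mathbf o$ and $\mathbf w$. The pairs $(\xi^+\cdot g_{st},\ \xi^-\cdot g_{st})$ are as follows.

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|---|
| $t=0$ | $(0,0)$ | $(0,0)$ | $(1,0)$ | $(-1,-1)$ | $(0,-2)$ | $(0,0)$ |
| $t\ge1$ | $(-1,1)$ | $(0,1)$ | $(-2,0)$ | $(-1,-1)$ | $(0,-2)$ | $(0,0)$ |

The first entry is positive only at $(s,t)=(2,0)$. The second is positive only when $s\le1$ and $t\ge1$. No staircase contains points of both kinds, so

$$\text{no }h\in\Psi\text{ has both }\xi^+\cdot h>0\text{ and }\xi^-\cdot h>0.\tag{4}$$

*The coupling.* Take a formula with $N\ge1$ clauses, none containing a variable twice. Use one copy of $B$ per variable. Use $18N$ further copies, called *tags* and indexed by $(i,m)$ with $1\le i\le N$ and $1\le m\le18$.

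For clause $i$, let $v^i$ equal $\xi^+$ on the blocks of its positive literals, $\xi^-$ on the blocks of its negative literals, and 0 elsewhere. Let $p$ be uniform on the six levels of each variable block. On each tag, let $p$ have mass $17/18$ at level 0 and $1/18$ at level 1.

On each variable block, $p+v^i/18$ is a distribution whose entries are multiples of $1/18$. So on the variable blocks it is the average of 18 vectors $z^{i,1},\dots,z^{i,18}$, each choosing one level per block. Extend these vectors to the tags as follows. The vector $z^{i',m'}$ puts tag $(i,m)$ at level 1 if $(i',m')=(i,m)$, or if $i'\ne i$ and $m'=1$. Otherwise it puts that tag at level 0.

Let $\mathcal P$ be the convex hull of $p$ and all $z^{i,m}$. This list has polynomial size, and the profiles are the $z^{i,m}$.

A mixture $\sum\lambda_{im}z^{i,m}$ opens tag $(i,m)$ with mass $\lambda_{im}+\sum_{i'\ne i}\lambda_{i'1}$. These masses all equal $1/18$ if and only if $\lambda_{im}$ does not depend on $m$. Hence

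$$\{y'\in Y: y'_{r,0}=p_{r,0}\text{ for all tags }r\}=p+\tfrac1{18}\operatorname{conv}\{v^1,\dots,v^N\}.\tag{5}$$

*Correctness.* By convexity, (i″) needs to be checked only at $y=p$. Fix staircases and put $\mathcal N=\prod_r\mathcal K(C_r)$. By (5), a suitable $y'$ exists if and only if $\operatorname{conv}\{-v^1,\dots,-v^N\}$ meets $\mathcal N^*$. By strict separation, this fails if and only if some $h\in\mathcal N$ has $h\cdot v^i>0$ for all $i$. So the formulation is not sharp if and only if such an $h$ exists in $\prod_r\Psi_r$.

Given a satisfying assignment, take $h_r=g_{20}$ for true variables, $h_r=g_{11}$ for false variables, and $h_r=0$ on the tags. Then $h\cdot v^i$ counts the true literals of clause $i$, so it is positive.

Conversely, given $h$, make variable $r$ true exactly when $\xi^+\cdot h_r>0$. Each clause has a literal that contributes a positive amount to $h\cdot v^i$. By (4), that literal is true. The formulation is therefore sharp if and only if the formula is unsatisfiable.

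(c) Suppose that $\mathcal D$ exists. We first show that every $\zeta\in\mathcal D$ with coordinate sum 0 satisfies $h\cdot\zeta\ge0$ for all $h\in\Psi$.

Run the construction with one variable block, $N=1$ and $v^1=0$, so that $p\in Y$. In the list, replace $p$ by the point $p'$ obtained by adding $\varepsilon\zeta$ to its variable block, for a small $\varepsilon>0$. The resulting coupling lies in $Y+\prod_r\mathcal D$, so it is sharp. By (i″) and (5), $p'$ is blockwise a $C$-spread of $p$ for every staircase $C$. This proves the claim.

Now run the construction for the unsatisfiable formula $(x)\wedge(\neg x)$. The formulation is sharp, so $p-y'\in\prod_r\mathcal D$ for some $y'\in Y$. By the claim, each $p_r$ is a $G^{\rm all}_r$-spread of $y'_r$. By (5), the variable block of $p-y'$ equals $-(\mu\xi^++(1-\mu)\xi^-)/18$ for some $\mu\in[0,1]$. The hinge $g_{20}$ forces $\mu\le0$, and $g_{11}$ forces $\mu\ge1$, a contradiction. □

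Conditions (i′) and (i‴) both have the form excluded in (c), as does every criterion based on one fixed family of test functions. So a general characterization cannot use a single order of this kind, and the bound $L_r\le4$ in Theorem 1(c) is best possible. Part (c) needs no complexity assumption.

### 5.3. Load levels

Now let each block have a closed term, with polytope $\{0\}$, and a nonempty set $\Lambda_r$ of open terms. Each $q\in\Lambda_r$ is the weight of a feasible set and has the polytope

$$T_r(q)=\{\chi\in[0,1]^{K_r}:d_r(\chi)=q\}.$$

We allow, but do not require, an open term $q=0$ distinct from the closed term.

The definitions of Section 2 and Lemma 1(b) carry over. The vector $\mathbf o$ indicates the open terms, $\mathbf w$ records their loads, and a *spread* refers to the hinges $(q-\tau)_+$ with $\tau\in\Lambda_r$.

For an ordering $\sigma_r$ of $K_r$, let $0=\tau_0<\tau_1<\dots<\tau_n$ be the *prefix sums* of the weights, and let $G(\sigma_r)$ consist of the hinges $(q-\tau_m)_+$. For $\sigma=(\sigma_r)_r$, let $Y_\sigma$ be the convex hull of the profiles in which every open block has a prefix sum as its load.

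**Theorem 3.** *Let the blocks have load levels, and let $\mathcal P$ be a coupling.*

*(a) The formulation is sharp if and only if, for every $\sigma$, every $y\in\mathcal P$ admits $y'\in Y_\sigma$ such that each $y_r$ is a $G(\sigma_r)$-spread of $y'_r$.*

*(b) Suppose that in no block both open terms $0$ and $d_r(K_r)$ occur. This holds, for instance, if $u_r<d_r(K_r)$ for all $r$, or if load 0 always means closed. Then the formulation is sharp if and only if (i′) and (ii) hold.*

*Proof.* Order the items of a block so that the ratios $\gamma_m=c_m/d_m$ are nondecreasing. Filling the load $q$ in this order is optimal [8], so the induced cost of an open term is

$$\varphi(q)=f+\gamma_1q+\sum_{m=1}^{n-1}(\gamma_{m+1}-\gamma_m)(q-\tau_m)_+ .\tag{6}$$

This greedy solution is integral exactly when $q$ is a prefix sum. It is the only optimum if the ratios are distinct.

(a) Assume the condition, and let $\sigma$ sort the ratios of a given objective. By (6) and Lemma 1(b), the relaxation value is attained at a profile in $Y_\sigma$. The greedy solutions at this profile are integral. So the formulation is sharp.

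Conversely, assume sharpness and fix $\sigma$. Let $h\in\prod_r\mathcal K(G(\sigma_r))$ have positive coefficients on all hinges. By (6), $h$ is induced by costs whose ratios increase strictly along each $\sigma_r$. Some integer point of $\mathcal R$ is optimal for these costs. In each open block it must be the greedy solution, so its profile lies in $Y_\sigma$. Thus $Y_\sigma\ne\emptyset$ and $\min_{\mathcal P}h\cdot y=\min_{Y_\sigma}h\cdot y$. By continuity this holds on the whole cone, and Lemma 1(b) applies.

(b) The costs (6) are convex, so under (i′) they have no gap. Under (ii), the value over $Y$ is the integer optimum. This proves sufficiency.

For necessity we first identify the exact terms. With equal weights, every term is a hypersimplex. With unequal weights, let $0<q=d(A)<d(K)$. There are $i\in A$ and $k\notin A$ with $d_i\ne d_k$. According as $d_i<d_k$ or $d_i>d_k$, the point

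$$\mathbf 1_{A\setminus\{i\}}+\frac{d_i}{d_k}e_k\qquad\text{or}\qquad \mathbf 1_{A\setminus\{i\}}+e_k+\Big(1-\frac{d_k}{d_i}\Big)e_i$$

lies in $T(q)$. It has exactly one fractional coordinate, so it is a fractional vertex. With unequal weights, only the loads $0$ and $d(K)$ are therefore exact.

Assume sharpness. Let $q$ be the largest or the smallest occurring open load of a block. For $v\in T(q)$, some point of $\mathcal R$ has $(x_r,\eta_r)=(v,1)$. So $v$ is a convex combination of 0/1 vectors with occurring open loads. Since $q$ is extreme, all these loads equal $q$. Hence $T(q)$ is integral.

By the hypothesis of (b), a block with unequal weights thus has at most one occurring open term, of load $0$ or $d(K)$. This proves (ii).

For (i′), fix any $\sigma$ and take $y'$ from (a). In a block with equal weights, the prefix sums contain $\Lambda_r$, so $y_r$ is a spread of $y'_r$. In any other block, the open mass of $y'_r$ is zero or is concentrated on one extreme load. Equal closed mass and equal mean then force $y_r=y'_r$. □

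**Remark 1.** The hypothesis of (b) cannot be dropped. The example in [1, Sec. 3], credited there to [2], has weights $(1,2)$, capacity 3 and no links. With open terms $0,1,2,3$, it is sharp although (ii) fails. The open term 0 matters: without it, $\chi_1+\chi_2\ge\eta$ is valid for the integer hull and cuts off the point $(\chi_1,\chi_2,\eta)=(0,\tfrac12,1)$ of the relaxation.

## 6. Conclusion

For cardinality levels with any admissible capacities, sharpness is determined by the exactness of the occurring levels, the links, and one number per level. The convex order suffices when the occurring levels are regular. One order per block suffices up to four nonzero levels, and with five it can fail to exist. For load levels, item orderings play the role of staircases, and the convex-order criterion holds provided that no block can be both open and empty and also serve all its items.

Two questions remain: which sequences $\kappa$ with five or more nonzero levels admit a single order, and whether sharpness of a listed coupling can be decided in polynomial time for a fixed number of blocks with arbitrarily many levels.

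## References

[1] M. S. Anjum, When does linking disjunctive blocks preserve exactness?, manuscript.

[2] M. S. Anjum, J. Desai, I. Murthy, Straddles and the Dantzig–Wolfe bound of cardinality-indexed knapsack formulations, manuscript (2026), as cited in [1].

[3] J. P. Vielma, Mixed integer linear programming formulation techniques, SIAM Rev. 57 (1) (2015) 3–57.

[4] M. Shaked, J. G. Shanthikumar, Stochastic Orders, Springer, New York, 2007.

[5] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[6] S. Herrmann, M. Joswig, Splitting polytopes, Münster J. Math. 1 (2008), arXiv:0805.0774.

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[8] G. B. Dantzig, Discrete-variable extremum problems, Oper. Res. 5 (2) (1957) 266–288.

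[9] R. M. Freund, J. B. Orlin, On the complexity of four polyhedral set containment problems, Math. Program. 33 (1985) 139–145.

[10] K. Kellner, Containment problems for projections of polyhedra and spectrahedra, preprint, arXiv:1509.02735 (2015).

[11] M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, Log. Methods Comput. Sci. 8 (4) (2012), arXiv:1210.0420.
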